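\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\X{\mathcal{X}}
\def\Th{\Theta}
\def\mP{\mathcal{P}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\DP{\mathrm{DP}}
\def\Be{\mathrm{Beta}}
\def\Leb{\mathrm{Leb}}
\def\Lip{\mathrm{Lip}}
\newcommand{\nrm}[1]{\|#1\|}

\title{On the Optimal Path Regularity of Dependent Dirichlet Processes\\ with Prescribed Base Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular, in total variation, a random family of probability measures can be when its marginals are prescribed Dirichlet processes. On arbitrary Polish spaces, a version with strongly continuous paths exists if and only if the base measures have a density that is lower semicontinuous in the predictor. We prove the conjecture of Iturriaga, Sing Long and Jara that a dependent Dirichlet process with moving atoms needs dependence between sticks and atoms to have such paths, and we show that this dependence suffices. For stick-breaking processes with non-atomic base measures on a compact finite-dimensional predictor space, H\"older paths and Lipschitz paths are both possible exactly under a Dini condition. Finally, for every \(p\ge1\) we find the \(L^p\) transport distance, under total variation cost, between any two Dirichlet processes with the same precision, up to constants that depend only on \(p\). One explicit process attains it for all pairs of predictors and all \(p\) at once. Its atoms are the winners of Poisson races and its sticks are given by the winning margins.
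\end{abstract}

\noindent\textbf{Keywords:} Bayesian nonparametrics, Dependent random measures, Total variation continuity, Optimal coupling.

\section{Introduction}

Bayesian nonparametric regression requires a prior for a family \(\{G_x:x\in\X\}\) of probability measures on a space \(\Th\). One usually begins with the marginals, and takes \(G_x\) to be a Dirichlet process \(\DP(\alpha_x,H_x)\)~\cite{Fer}, whose base measure \(H_x\) is the prior guess at the predictor value \(x\). By~\cite{Set}, this law is realized by
\begin{equation}\label{eq:sb}
G_x=\sum_{i\ge1}\pi_{i,x}\,\delta_{\theta_{i,x}},\qquad \pi_{i,x}=V_{i,x}R_{i-1,x},\qquad R_{i,x}=\prod_{j\le i}(1-V_{j,x}),
\end{equation}
with independent sticks \(V_{i,x}\sim\Be(1,\alpha_x)\) and atoms \(\theta_{i,x}\sim H_x\). The dependent Dirichlet process (DDP) of MacEachern~\cite{Mac} links the predictor values by making each stick and each atom a stochastic process in \(x\). See~\cite{BJQ} for its support and~\cite{QMJM,WIP} for reviews.

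Iturriaga, Sing Long and Jara~\cite{ISJ} defined the DDP on Polish spaces and studied its paths. Continuous sticks and atoms give weakly continuous paths. Strong continuity, meaning continuity of \(x\mapsto G_x(B)\) for all Borel sets \(B\), asks for more: each cluster present at \(x\) must persist, with nearly the same weight, at nearby predictors. In~\cite{ISJ} this is proved for the single-atoms model, whose base measure cannot depend on \(x\). Their Theorem~4.3 shows that strong continuity at a point forces some atom to be constant near that point. They conjecture that models with moving atoms can be strongly continuous only if sticks and atoms are made dependent. The other strongly continuous examples that we know, such as the diffusive process of~\cite{MR} and the stationary Fleming--Viot process~\cite{Shi}, also have a fixed base measure. This leaves a basic question. If the prior guess does depend on the predictor, how regular can the paths be, and how closely can \(G_x\) and \(G_y\) be tied together?

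We give four answers.
\begin{enumerate}
\item A strongly continuous process with marginals \(\DP(\alpha_x,H_x)\), built by any method, exists if and only if \(H_x\) has a density that is lower semicontinuous in \(x\) (Theorem~\ref{thm:exist}). Continuity of \(H_x\) in total variation is not enough.
\item The conjecture of~\cite{ISJ} is true (Theorem~\ref{thm:conj}). Conversely, once each stick may depend on its own atom, stick-breaking succeeds whenever any construction does.
\item For such stick-breaking processes, H\"older paths and Lipschitz paths are available under one and the same Dini condition, and differentiable paths are not available at all (Theorems~\ref{thm:dini} and~\ref{thm:diff}).
\item The least possible value of \(\E\nrm{G_x-G_y}^p\) has the order of an explicit divergence between \(H_x\) and \(H_y\), uniformly in the precision. A single process attains this order for all \(x\), \(y\) and \(p\) (Theorem~\ref{thm:opt}).
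\end{enumerate}

Several ideas come from earlier work. Coupling many distributions through the winner of a Poisson race is a known device~\cite{dH,KT,LE,AS}. What is new here, to our knowledge, is to use the winning margin as the stick, so that an atom is replaced only when its weight is zero. The criterion in Theorem~\ref{thm:exist} is an analogue of Thorisson's theorem~\cite{Tho} that a sequence of random variables can be coupled to be eventually equal to its limit exactly when the lower limit of the densities is the limiting density. For \(p=1\) and a single pair, the optimal coupling follows from the argument of Nguyen~\cite{Ngu}, see also~\cite{CL}: use common weights and couple the atoms optimally. We shall see that this coupling has the wrong order for every \(p>1\). The problem of finding continuous \(\Th\)-valued processes with given marginals goes back to Blumenthal and Corson~\cite{BC}, see also~\cite{JKR}. We use their theorem only in Proposition~\ref{prop:atoms}.

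Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:def} defines the processes. Section~\ref{sec:prop} states the results on continuity, H\"older regularity and association, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, \(\X\) and \(\Th\) are Polish spaces, \(d\) is the metric of \(\X\), and \(B(x,r)\) is an open ball. Probability spaces are complete. We write \(\mP(\Th)\) for the Borel probability measures on \(\Th\), and \(\nrm{\cdot}\) for the total variation norm, so that mutually singular probability measures are at distance \(2\). We are given precisions \(\alpha_x>0\) and base measures \(H_x\in\mP(\Th)\). The latter are denoted \(G^0_x\) in~\cite{ISJ}.

A \emph{Dirichlet field} is any \(\mP(\Th)\)-valued process with \(G_x\sim\DP(\alpha_x,H_x)\) for each \(x\). If its paths are a.s.\ strongly continuous, then they are a.s.\ continuous in total variation. Indeed, let \(D\subset\X\) be countable and dense. Almost surely, the countable set of atoms of the measures \(G_y\), \(y\in D\), carries each of them, and hence it carries every \(G_x\). Then
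\[
\nrm{G_y-G_x}=2\sum_\theta\big(G_x(\{\theta\})-G_y(\{\theta\})\big)_+\longrightarrow0\qquad(y\to x)
\]
by dominated convergence.

Every non-empty family of positive measures has a greatest common minorant. Let \(\kappa(x,r)\) be that of \(\{H_y:y\in B(x,r)\}\), and define the \emph{overlap modulus}
\[
w(x,r):=1-\nrm{\kappa(x,r)},\qquad w(r):=\sup_{x\in\X}w(x,r).
\]
Thus \(w(x,r)\) is the proportion of mass that is not shared by all the base measures in the ball. It is non-decreasing in \(r\).

\section{Dependent Dirichlet processes with coupled sticks and atoms}\label{sec:def}

For~\eqref{eq:sb} to have Dirichlet marginals, a stick and its atom need to be independent at each fixed \(x\). They need not be independent as processes.

\begin{definition}\label{def:coupled}
Let \((V_i,\theta_i)\), \(i\in\N\), be i.i.d.\ pairs of processes on \(\X\) such that \((V_{i,x},\theta_{i,x})\sim\Be(1,\alpha_x)\otimes H_x\) for each \(x\). A process that satisfies~\eqref{eq:sb} a.s.\ for each \(x\) is a \emph{coupled DDP}. It is \emph{ordinary} if the processes \(V_1\) and \(\theta_1\) are independent. It has \emph{single weights} if \(V_{1,x}\) does not depend on \(x\).
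\end{definition}

Every coupled DDP is a Dirichlet field. The models of~\cite{ISJ} are ordinary. In all our constructions of continuous processes, \eqref{eq:sb} holds for all \(x\) outside a single null set, as is required there.

\begin{definition}\label{def:race}
Let \((E,\nu)\) be a \(\sigma\)-finite standard Borel measure space, let \(\tau:E\to\Th\) be Borel, and let \(g_x\) be probability densities on \(E\) such that \(\tau\) maps \(g_x\nu\) to \(H_x\). Let \(\{(Y_j,T_j)\}\) be a Poisson process on \(E\times(0,\infty)\) with intensity \(\nu\otimes\Leb\). At the predictor \(x\), runner \(j\) finishes at time \(S_{j,x}=T_j/g_x(Y_j)\in(0,\infty]\). Let \(S_{(1),x}\le S_{(2),x}\) be the first two finishing times and let \(J_x\) be the winner, with ties broken by the index. Put
\begin{equation}\label{eq:race}
\theta_x:=\tau(Y_{J_x}),\qquad L_x:=\log\frac{S_{(2),x}}{S_{(1),x}},\qquad V_x:=1-e^{-L_x/\alpha_x}.
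\end{equation}
The process~\eqref{eq:sb} built from i.i.d.\ copies of \((V,\theta)\) is a \emph{race DDP}. It is \emph{canonical} if \(E=\Th\) and \(\tau\) is the identity.
\end{definition}

By the mapping theorem for Poisson processes, the finite-dimensional laws of the canonical pair \((V,\theta)\) do not depend on the dominating measure \(\nu\). Finitely many measures are always dominated, so Kolmogorov's theorem defines the canonical race DDP for every family \((H_x)\). The next lemma is proved in Appendix~\ref{app:race}.

\begin{lemma}\label{lem:race}
A race DDP is a coupled DDP. Suppose that \(x\mapsto\alpha_x\) is continuous, that \(x\mapsto g_x(y)\) is continuous for each \(y\), and that every point has a neighborhood \(U\) with \(\int\sup_{x\in U}g_x\,d\nu<\infty\). Then, almost surely, \(L\) is continuous, \(J\) is locally constant on \(\{L>0\}\), and both \(x\mapsto V_x\delta_{\theta_x}\) and \(x\mapsto G_x\) are continuous in total variation.
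\end{lemma}

The lemma covers, for instance, normal base measures with continuous mean and continuous non-singular covariance. It also covers mixtures \(\sum_k\varphi_k(x)Q_k\), where \((\varphi_k)\) is a countable, locally finite, continuous partition of unity and \(Q_k\in\mP(\Th)\). For these we take
\begin{equation}\label{eq:lift}
E=\N\times\Th,\qquad\nu=\sum_k\delta_k\otimes Q_k,\qquad g_x(k,\theta)=\varphi_k(x),\qquad\tau(k,\theta)=\theta .
\end{equation}

\section{Properties of processes with Dirichlet marginals}\label{sec:prop}

\subsection{Continuity}

The first theorem settles the existence question, with no restriction on the spaces or on the construction. It is proved in Appendix~\ref{app:exist}.

\begin{theorem}\label{thm:exist}
Let \(x\mapsto\alpha_x\) be continuous. The following are equivalent.
\begin{enumerate}
\item Some Dirichlet field has a.s.\ strongly continuous paths.
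\item Some coupled DDP has paths that are a.s.\ continuous in total variation.
\item For every \(x\in\X\), \(w(x,r)\to0\) as \(r\to0\).
\item There are \(\nu\in\mP(\Th)\) and a Borel function \(g:\X\times\Th\to[0,\infty]\), lower semicontinuous in its first argument, such that \(H_x=g(x,\cdot)\,\nu\) for all \(x\).
\end{enumerate}
\end{theorem}

The proof that 1 implies 4 uses only that \(G_x\) is a.s.\ discrete with mean \(H_x\). The condition is therefore also necessary for Pitman--Yor marginals, and for any other discrete prior.

We turn to the conjecture of~\cite[Section~4.1]{ISJ}. The proof is in Appendix~\ref{app:conj}.

\begin{theorem}\label{thm:conj}
Let \(\X\) be connected, and let \(G\) be a coupled DDP with a.s.\ strongly continuous paths. Assume that \(V_1\) and \(\theta_1\) have a.s.\ continuous paths, or that every \(H_x\) is non-atomic. If \(G\) is ordinary, or if it has single weights, then \(\theta_{i,x}=\theta_{i,y}\) a.s.\ for all \(i,x,y\). Thus \(G\) is a single-atoms DDP, and \(H_x\) does not depend on \(x\).
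\end{theorem}

So dependence is necessary, and for the single-weights model even dependence does not help. The atoms of a race DDP jump at points where their weight vanishes. For the usual base measures these jumps can be removed, so that independence is the only feature of the continuous parameter DDP of~\cite{ISJ} that must be given up. This is proved in Appendix~\ref{app:atoms}, and it applies to spheres and to Kendall's shape spaces.

\begin{proposition}\label{prop:atoms}
Let \(\X\) be compact and let \(x\mapsto\alpha_x\) be continuous. Let \(\Th\) be \(\R\), or a compact, connected and locally connected metric space. Suppose that \(H_x=g(x,\cdot)\nu\), where \(\nu\) has full support and \(g\) is jointly continuous and strictly positive. Then there is a coupled DDP for which, almost surely, all \(V_i\) and \(\theta_i\) are continuous and \(G\) is continuous in total variation.
\end{proposition}

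\subsection{H\"older regularity}

From now on \(\alpha_x\equiv\alpha\) is constant, and path regularity refers to the total variation norm. Appendices~\ref{app:dini} and~\ref{app:diff} contain the proofs of the next two results.

\begin{theorem}\label{thm:dini}
Let \(\X\) be compact, and suppose that for some \(k\) it can be covered by \(O(r^{-k})\) balls of radius \(r\) as \(r\to0\). Let every \(H_x\) be non-atomic. The following are equivalent.
\begin{enumerate}
\item Some coupled DDP has a.s.\ H\"older paths, with a possibly random exponent.
\item Some coupled DDP has a.s.\ Lipschitz paths.
\item \(\displaystyle\int_0^1w(r)\,\frac{dr}{r}<\infty\).
\end{enumerate}
That 3 implies 2 holds for arbitrary base measures.
\end{theorem}

\begin{theorem}\label{thm:diff}
Let \(\X=[0,1]\), and let the \(H_x\) be non-atomic and not all equal. Then no coupled DDP has paths that are a.s.\ continuous on \([0,1]\) and differentiable on \((0,1)\).
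\end{theorem}

There are thus no intermediate H\"older regimes, and a modulus as poor as \(w(r)=\log^{-2}(1/r)\) still permits Lipschitz paths.

All the cases occur in a single location family. Let \(A\subset\R\) be a Borel set of measure one, and let \(H_x\) be uniform on \(A+x\), \(x\in[0,1]\). This family is always continuous in total variation. Let \(O\) be the largest open set with \(\Leb(O\setminus A)=0\), and let \(\ell_1,\ell_2,\dots\) be the lengths of its components. By Fubini's theorem, the greatest minorant of the \(H_y\), for \(y\) in an open interval \(I\), is Lebesgue measure on \(\{\theta:\theta-I\subset O\}\). Hence \(w(x,r)=1-\sum_k(\ell_k-|I|)_+\), where \(|I|\) is the length of \(B(x,r)\). It follows that a strongly continuous Dirichlet field exists if and only if \(A\) is open up to a null set. In particular there is none when \(A\) is a Cantor set of positive measure. When \(A\) is open, a coupled DDP with H\"older or Lipschitz paths exists if and only if \(\sum_k\ell_k\log(1/\ell_k)<\infty\).

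\subsection{Association structure}

We now ask how close \(G_x\) and \(G_y\) can be on average. For \(p\ge1\) and \(s,t\ge0\), let
\[
\psi_p(s,t):=|s-t|\,\min\Big\{1,\frac{|s-t|}{\alpha\max(s,t)}\Big\}^{p-1},\qquad\psi_p(s,s):=0 .
\]
For \(H=g\nu\) and \(H'=g'\nu\), define
\[
\Delta_p(H,H'):=\nrm{H-H'}^p+\int\psi_p(g,g')\,d\nu .
\]
Since \(\psi_p\) is homogeneous of degree one, this does not depend on \(\nu\). The proof of the following theorem is in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:opt}
For each \(p\in[1,\infty)\) there are constants \(0<c_p<C_p<\infty\), depending only on \(p\), such that the following hold for every \(\alpha>0\), every family \((H_x)\) and all \(x,y\in\X\).
\begin{enumerate}
\item Every Dirichlet field satisfies \(\E\nrm{G_x-G_y}^p\ge c_p\,\Delta_p(H_x,H_y)\).
\item The canonical race DDP satisfies \(\E\nrm{G_x-G_y}^p\le C_p\,\Delta_p(H_x,H_y)\).
\end{enumerate}
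\end{theorem}

A measure of association with a direct meaning for clustering is the probability that an observation from \(G_x\) equals an observation from \(G_y\). For non-atomic base measures, normalize it as
\[
\rho(x,y):=(1+\alpha)\,\E\sum_\theta G_x(\{\theta\})\,G_y(\{\theta\}),
\]
so that \(\rho(x,x)=1\). Write \(h_p(x,y):=\big(\int|g_x^{1/p}-g_y^{1/p}|^p\,d\nu\big)^{1/p}\), where \(g_x,g_y\) are densities of \(H_x,H_y\). Then \(h_2\) is the Hellinger distance. The last two statements of this section are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:assoc}
\leavevmode
\begin{enumerate}
\item Let \(\gamma>0\). A Dirichlet field with \((\E\nrm{G_x-G_y}^p)^{1/p}\le C\,d(x,y)^\gamma\) for some \(C\) and all \(x,y\) exists if and only if \(h_p(x,y)\le C'd(x,y)^\gamma\) for some \(C'\) and all \(x,y\).
\item Let the \(H_x\) be non-atomic. Every Dirichlet field has \(1-\rho\ge c\,h_2^2\), with \(c>0\) absolute. The canonical race DDP has \(1-\rho\le C_\alpha h_2^2\).
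\item Let the \(H_x\) be non-atomic. Every ordinary DDP has
\[
1-\rho(x,y)\ge\tfrac12\nrm{H_x-H_y},\qquad\E\nrm{G_x-G_y}^p\ge c_{\alpha,p}\nrm{H_x-H_y}.
\]
\end{enumerate}
\end{corollary}

This measures the cost of independence. For \(H_x=N(x,1)\) and nearby \(x,y\), the loss \(1-\rho\) is at least of order \(|x-y|\) for every ordinary DDP. For the race DDP it is of order \(|x-y|^2\), which is optimal. The corresponding \(L^p\) increments are of order at least \(|x-y|^{1/p}\), and of order \(|x-y|\).

Some loss in the constants of Theorem~\ref{thm:opt} is unavoidable. For one pair and \(p=1\), the optimum is exactly \(\nrm{H_x-H_y}\), by Jensen's inequality and the coupling of~\cite{Ngu}. It cannot be reached for all pairs together. The next result extends to Dirichlet processes a lower bound known for couplings of single draws~\cite{AS}.

\begin{proposition}\label{prop:two}
For every \(\alpha>0\) and \(C<2\) there is a finite family \((H_x)\) for which no Dirichlet field satisfies \(\E\nrm{G_x-G_y}\le C\nrm{H_x-H_y}\) for all \(x,y\).
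\end{proposition}

\section{Concluding remarks}\label{sec:concl}

The almost sure regularity available to a dependent Dirichlet process is governed by the overlap modulus of its base measures, and its regularity in mean by \(\Delta_p\). Neither quantity involves the topology of \(\Th\). The race construction needs only densities, so it gives continuous priors with predictor-dependent centering without the need for a continuous \(\Th\)-valued process.

Three questions are not settled here. The necessity of the Dini condition and Theorem~\ref{thm:diff} are proved for coupled DDPs, and we do not claim them for all Dirichlet fields. Theorem~\ref{thm:opt} assumes a common precision and \(p<\infty\). Finally, we have not studied posterior computation for race DDPs.

\appendix
\section{Proof of the main results}

We write \(\zeta_{i,x}:=V_{i,x}\delta_{\theta_{i,x}}\), so that \(V_{i,x}=\nrm{\zeta_{i,x}}\) and \(G_x=\sum_iR_{i-1,x}\zeta_{i,x}\).

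\subsection{Stick-breaking and the race}\label{app:race}

Let \(G^+\) be the series built from the pairs with \(i\ge2\). Then
\[
G_x-G_y=(\zeta_{1,x}-\zeta_{1,y})+(V_{1,y}-V_{1,x})G_y^++(1-V_{1,x})(G^+_x-G^+_y).
\]
Since \(|V_{1,x}-V_{1,y}|\le\nrm{\zeta_{1,x}-\zeta_{1,y}}\), iteration gives, whenever \(R_{i,x}\to0\),
\begin{equation}\label{eq:incr}
\nrm{G_x-G_y}\le2\sum_{i\ge1}R_{i-1,x}\nrm{\zeta_{i,x}-\zeta_{i,y}} .
\end{equation}

\begin{lemma}\label{lem:series}
Let the \(\zeta_i\) be i.i.d.\ and a.s.\ continuous in total variation, with \(V_{1,x}\in[0,1]\) and \(\PP(V_{1,x}>0)>0\) for every \(x\). Almost surely, every point has a neighborhood on which \(R_{i,x}\le Ke^{-ci}\) for all \(i\), for some \(K,c>0\). Hence the series~\eqref{eq:sb} is a probability measure for every \(x\), and is continuous in total variation.
\end{lemma}

\begin{proof}
By continuity of \(V_1\), every point has an open neighborhood \(U\) with \(\E\inf_UV_1>0\). Countably many such sets cover \(\X\). On \(U\) we have \(R_{i,x}\le\exp(-\sum_{j\le i}\inf_UV_j)\), and the strong law of large numbers gives the bound. The \(i\)-th partial sum of the series is continuous and has mass \(1-R_{i,x}\), so the series converges locally uniformly to a probability measure.
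\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
For fixed \(x\), the pairs \((Y_j,S_{j,x})\) with finite \(S_{j,x}\) form a Poisson process with intensity \(g_x\nu\otimes\Leb\). So the finishing times are the arrivals of a unit rate Poisson process, with independent marks of law \(g_x\nu\). The ratio \(S_{(1),x}/S_{(2),x}\) is uniform and independent of the winner's mark. Thus \(L_x\) is standard exponential and \((V_x,\theta_x)\sim\Be(1,\alpha_x)\otimes H_x\).

Define the speeds \(u_{j,x}=g_x(Y_j)/T_j\) and the margins
\[
L_{j,x}:=\Big(\log u_{j,x}-\log\sup_{j'\ne j}u_{j',x}\Big)_+ .
\]
At each \(x\) only the winner can have a positive margin, so \(L_x=\sum_jL_{j,x}\) and
\begin{equation}\label{eq:zeta}
V_x\delta_{\theta_x}=\sum_j\big(1-e^{-L_{j,x}/\alpha_x}\big)\,\delta_{\tau(Y_j)} .
\end{equation}
Cover \(\X\) by countably many open sets \(U\) with \(\int\sup_Ug_x\,d\nu<\infty\) and \(\nu\{\inf_Ug_x>0\}>0\). Almost surely, for each \(U\) there is a rational \(b>0\) such that two runners have speed at least \(b\) throughout \(U\). For each rational \(b\), the number of runners with \(\sup_Uu_j\ge b\) is Poisson with mean \(b^{-1}\int\sup_Ug_x\,d\nu\), and so is finite. The remaining runners have zero margin on \(U\) and do not affect the other margins. Therefore, on \(U\), the margins are continuous and all but finitely many vanish. This proves the claims about \(L\), \(J\) and~\eqref{eq:zeta}. Lemma~\ref{lem:series} gives the claim about \(G\).
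\end{proof}

We shall mix races in the following way. Suppose that
\begin{equation}\label{eq:mix}
H_x=\sum_{m\ge1}q_mK^{(m)}_x,\qquad K_x^{(m)}=\sum_k\varphi_{m,k}(x)\,Q_{m,k},
\end{equation}
where \((q_m)\) is a probability vector, each \((\varphi_{m,k})_k\) is a locally finite continuous partition of unity, and \(Q_{m,k}\in\mP(\Th)\). Draw \(m\) with probability \(q_m\), and run the race~\eqref{eq:lift} for \(K^{(m)}\). Given \(m\), the law of \((V_x,\theta_x)\) is \(\Be(1,\alpha_x)\otimes K_x^{(m)}\), so its unconditional law is \(\Be(1,\alpha_x)\otimes H_x\). Use i.i.d.\ copies of this pair, with a new \(m\) for each copy. By Lemmas~\ref{lem:race} and~\ref{lem:series}, the result is a coupled DDP that is continuous in total variation. We call it the \emph{mixed race} of~\eqref{eq:mix}.

\subsection{Continuity}

\subsubsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

It is clear that 2 implies 1.

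\emph{1 implies 4.} Let \((x_n)_{n\ge1}\) be dense in \(\X\), and put \(\mathbf G=(G_{x_n})_n\). For \(\mathbf P=(P_n)\in\mP(\Th)^\N\), let \(\bar P=\sum_n2^{-n}P_n\) and
\[
f(x,\theta,\mathbf P):=\frac{\sup_k\inf\{P_n(\{\theta\}):d(x_n,x)<1/k\}}{\bar P(\{\theta\})},\qquad 0/0:=0 .
\]
The map \((P,\theta)\mapsto P(\{\theta\})\) is Borel, so \(f\) is Borel. The numerator is a lower envelope, so \(f\) is lower semicontinuous in \(x\). On a strongly continuous path, the numerator at \(\mathbf P=\mathbf G\) equals \(G_x(\{\theta\})\). Since \(G_x\) is a.s.\ discrete,
\[
G_x(B)=\int_Bf(x,\theta,\mathbf G)\,\bar G(d\theta)\qquad\text{a.s.}
\]
Disintegrate the probability measure \(\PP(\mathbf G\in d\mathbf P)\bar P(d\theta)\) as \(\nu(d\theta)\,\Pi_\theta(d\mathbf P)\). Taking expectations gives \(H_x=g(x,\cdot)\nu\) with \(g(x,\theta)=\int f(x,\theta,\mathbf P)\,\Pi_\theta(d\mathbf P)\). This function is Borel, and it is lower semicontinuous in \(x\) by Fatou's lemma.

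\emph{4 implies 3.} The function \(\theta\mapsto\inf_{y\in B(x,r)}g(y,\theta)\) is \(\nu\)-measurable, since its strict sublevel sets are projections of Borel sets. It is the density of a common minorant of the \(H_y\), \(y\in B(x,r)\). It increases to \(g(x,\theta)\) as \(r\downarrow0\), so its integral tends to one.

\emph{3 implies 2.} Cover \(\X\) by countably many balls \(B_k\) whose minorants \(\kappa_k\) have mass greater than \(1/2\). Let \((\varphi_k)\) be a locally finite partition of unity with \(\varphi_k=0\) outside \(B_k\). Put \(Q_k=\kappa_k/\nrm{\kappa_k}\) and \(K_x=\sum_k\varphi_k(x)Q_k\). Then \(K_x\le2H_x\), so \(H'_x:=2H_x-K_x\) is a probability measure.

The family \(H'\) again satisfies 3. To see this, fix \(x\), and let \(F\) be the finite set of indices of the \(\varphi_k\) that are not identically zero on some fixed small neighborhood of \(x\). Given \(\eps>0\), for small \(r\) and all \(y\in B(x,r)\) we have \(K_y\le K_x+\eps\sum_{k\in F}Q_k\). Therefore
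\[
H'_y\ge\Big(2\kappa(x,r)-K_x-\eps\sum_{k\in F}Q_k\Big)^+ ,
\]
and the right-hand side has mass at least \(1-2w(x,r)-\eps|F|\).

We can thus iterate the identity \(H=\frac12K+\frac12H'\). This gives~\eqref{eq:mix} with \(q_m=2^{-m}\), and the mixed race proves 2. \qed

\subsubsection{Proof of Theorem~\ref{thm:conj}}\label{app:conj}

If the base measures are non-atomic, independence of the pairs gives
\begin{equation}\label{eq:distinct}
\theta_{i,x}\ne\theta_{j,y}\quad\text{a.s., for all }x,y\text{ and }i\ne j .
\end{equation}

\begin{lemma}\label{lem:first}
Let \(G\) be a coupled DDP with a.s.\ strongly continuous paths, and let \(D\subset\X\) be countable and dense. Assume that (i) \(V_1\) and \(\theta_1\) are a.s.\ continuous, or that (ii) every \(H_x\) is non-atomic. Then \(V_1\) has a continuous modification \(\tilde V\). Almost surely, every \(x\) with \(\tilde V_x>0\) has a neighborhood \(U\) such that \(\theta_1\) is constant on \(U\cap D\). In case (ii) one can take \(\tilde V_x=G_x(A)\), where \(A=\{\theta_{1,y}:y\in D\}\).
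\end{lemma}

\begin{proof}
Recall that the paths are continuous in total variation. In case (i) take \(\tilde V=V_1\), and suppose that \(v=V_{1,x}>0\). For \(y\in D\) near \(x\) we have \(G_y(\{\theta_{1,y}\})\ge V_{1,y}>v/2\), and hence \(G_x(\{\theta_{1,y}\})>v/4\). So these \(\theta_{1,y}\) lie in a finite set. They converge to \(\theta_{1,x}\) as \(y\to x\), so they equal it for \(y\) close enough.

In case (ii), \eqref{eq:distinct} shows that a.s.\ the restriction \(G_y|_A\) equals \(\zeta_{1,y}\) for all \(y\in D\). The map \(x\mapsto G_x|_A\) is continuous in total variation, so \(\tilde V\) is continuous. If \(\tilde V_x>0\), then for \(y,y'\in D\) near \(x\) we have \(\nrm{\zeta_{1,y}-\zeta_{1,y'}}<\tilde V_x/2<V_{1,y}\). This forces \(\theta_{1,y}=\theta_{1,y'}\).

Finally, fix \(x\). Almost surely \(\theta_{1,x}\) is an atom of \(G_x\), and hence of \(G_y\) for some \(y\in D\). By~\eqref{eq:distinct}, \(\theta_{1,x}\in A\), and \(\theta_{i,x}\notin A\) for \(i>1\). Thus \(\tilde V_x=V_{1,x}\) a.s.
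\end{proof}

To prove the theorem, choose \(D\) to contain two given points. Call \(x\) \emph{bad} if there is no neighborhood \(U\) of \(x\) such that \(\theta_1\) is constant on \(U\cap D\). By the lemma, a.s.\ \(\tilde V\) vanishes at every bad point. With single weights, \(\tilde V\) is a positive constant, so there are no bad points.

Suppose now that \(G\) is ordinary. Cover \(\X\) by countably many open sets \(U\) for which the event \(F_U=\{\inf_{U\cap D}V_1>0\}\) has positive probability. This is possible because \(\tilde V\) is continuous and a.s.\ positive at each fixed point. Let \(E_U\) be the event that \(U\) contains a bad point. It says that \(\theta_1|_D\) lies in the projection of a Borel subset of \(U\times\Th^D\). Such a projection is universally measurable, so \(E_U\) is an event, and it is independent of \(F_U\). But \(\PP(E_U\cap F_U)=0\), because \(\tilde V>0\) throughout \(U\) on \(F_U\). Hence \(\PP(E_U)=0\), and again there are a.s.\ no bad points.

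In both cases \(\theta_1|_D\) extends to a locally constant function on \(\X\). This function is constant because \(\X\) is connected. The same holds for every \(\theta_i\), since the pairs are identically distributed. \qed

\subsubsection{Proof of Proposition~\ref{prop:atoms}}\label{app:atoms}

In the proof that 3 implies 2 in Theorem~\ref{thm:exist}, use finitely many balls, with the minorants \(\kappa_k=(\min_{y\in\bar B_k}g(y,\cdot))\nu\). Their masses exceed \(1/2\) when the balls are small. They have positive continuous densities, and \(H'\) again has a positive, jointly continuous density. We obtain~\eqref{eq:mix} with finite partitions of unity and with all \(Q_{m,k}\) of full support. By mixing over \(m\) and applying Lemma~\ref{lem:series}, it is enough to treat \(H_x=\sum_{k\le N}\varphi_k(x)Q_k\). For this family we must find continuous \(V\) and \(\theta\), with the right joint law at each \(x\), such that \(\theta\) is locally constant on \(\{V>0\}\).

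There is a process \(\xi\) with continuous paths, indexed by the probability vectors \(z\in\R^N\), such that \(\xi(z)\sim\sum_kz_kQ_k\). For \(\Th=\R\), evaluate the quantile functions at one uniform variable. In the other case use the theorem of Blumenthal and Corson~\cite{BC}: a weakly continuous family of fully supported probability measures on a compact, connected, locally connected metric space, indexed by a compact metric space, is the family of marginals of a random continuous map.

Independently of \(\xi\), run i.i.d.\ races~\eqref{eq:lift}. Let \(L^n_x\) be the margin in race \(n\), and let \(k_x^n\) be the first coordinate of the winner's mark. Let \(\mathcal C\) be the Cantor set, let \(c\) be the Cantor function extended by \(1\) on \([1,\infty)\), and let \(\beta(l)=\mathrm{dist}(l,\mathcal C\cup[1,\infty))\le1/6\) for \(l\ge0\). With \(e_k\) the unit vectors of \(\R^N\), define
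\[
z_x=\sum_nc(L_x^n)\prod_{j<n}\big(1-c(L^j_x)\big)\,e_{k_x^n},\qquad U_x=\sum_n\big(1-e^{-(L_x^n-1)_+}\big)\prod_{j<n}\beta(L_x^j).
\]
By Lemma~\ref{lem:series}, \(z\) is a continuous family of probability vectors. The series for \(U\) converges uniformly, so \(U\) is continuous. If \(U_x>0\), then for some \(n\) we have \(L_x^n>1\) and \(L_x^j\in(0,1)\setminus\mathcal C\) for all \(j<n\). Near \(x\), the values \(c(L^j)\) and \(k^j\), \(j\le n\), are then constant, and \(c(L^n)=1\). So \(z\) is constant near \(x\).

For fixed \(x\), a.s.\ exactly one term of \(U_x\) is non-zero. Given its index and the earlier margins, it is uniform on an interval. So \(U_x\) has a continuous distribution function \(\Phi\), which does not depend on \(x\), and \(\Phi(0)=0\). Given all the margins at \(x\), the \(k_x^n\) are i.i.d.\ with law \((\varphi_k(x))_k\). Hence \(\E[z_x\mid U_x]=(\varphi_k(x))_k\). The processes
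\[
V_x=1-(1-\Phi(U_x))^{1/\alpha_x},\qquad\theta_x=\xi(z_x)
\]
therefore have all the required properties. \qed

\subsection{H\"older regularity}

\subsubsection{Proof of Theorem~\ref{thm:dini}}\label{app:dini}

It is clear that 2 implies 1. Since \(w\) is monotone, 3 is equivalent to the summability of \(w\) along any one geometric sequence that tends to zero.

\emph{1 implies 3.} Choose \(\gamma>0\) such that the path is \(\gamma\)-H\"older with positive probability. Let \(t=\min(1,\alpha)/2\). For \(V\sim\Be(1,\alpha)\) we have \(\E V^{-t}<\infty\) and \(\E(1-V)^{-t}\le2\). By Markov's inequality,
\begin{equation}\label{eq:small}
\PP(\pi_{i,x}<e^{-i/t})\le C(2/e)^i\qquad\text{for all }x .
\end{equation}
Put \(r_i=e^{-2i/(t\gamma)}\), and choose \(x_i\) with \(w(x_i,r_i)\ge w(r_i)/2\). Let \(D\) be a countable dense set containing all \(x_i\). Let \(E_i\) be the event that \(\theta_i\) is constant on \(D\cap B(x_i,r_i)\). These events are independent.

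The measure \(\PP(E_i,\ \theta_{i,x_i}\in\cdot\,)\) is a minorant of \(H_y\) for \(y\in D\cap B(x_i,r_i)\). Since \(y\mapsto H_y(B)=\E G_y(B)\) is continuous for each Borel set \(B\), it is a minorant on the whole ball. Hence \(\PP(E_i^c)\ge w(r_i)/2\).

By~\eqref{eq:small}, a.s.\ \(\pi_{i,x_i}\ge e^{-i/t}\) for large \(i\). On a \(\gamma\)-H\"older path with constant \(K\), for large \(i\) and all \(y\in B(x_i,r_i)\),
\[
\nrm{G_y-G_{x_i}}\le Ke^{-2i/t}<\pi_{i,x_i}.
\]
Then \(\theta_{i,x_i}\) is an atom of \(G_y\). For \(y\in D\), \eqref{eq:distinct} gives \(\theta_{i,y}=\theta_{i,x_i}\). So, with positive probability, \(E_i\) occurs for all large \(i\). The second Borel--Cantelli lemma yields \(\sum_iw(r_i)<\infty\).

\emph{3 implies 2.} The proof has three steps.

\emph{Step 1: a decomposition of \(H\) by scales.} For \(m\ge1\), let \(n_m\) be the number of \(n\ge0\) with \(w(4\cdot3^{-n})>2^{-m}\). Then
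\[
\sum_m2^{-m}n_m\le2\sum_nw(4\cdot3^{-n})<\infty .
\]
Now put \(r_m=3^{-m-n_m}\). We have
\begin{equation}\label{eq:scales}
r_{m+1}\le r_m/3,\qquad w(4r_m)\le2^{-m},\qquad\sum_m2^{-m}\log(1/r_m)<\infty .
\end{equation}
Cover \(\X\) by \(N_m=O(r_m^{-k})\) balls \(B(x_{m,l},r_m)\). Let \((\chi_{m,l})_l\) be the partition of unity proportional to \((2r_m-d(\cdot,x_{m,l}))_+\). Its members are \((1+N_m)/r_m\)-Lipschitz. Put
\[
\kappa_{m,l}=\kappa(x_{m,l},4r_m),\qquad s_m=\prod_{j\ge m}(1-2^{-j}),\qquad\lambda_{m,l}=s_m\frac{\kappa_{m,l}}{\nrm{\kappa_{m,l}}} .
\]
By~\eqref{eq:scales}, \(s_m\kappa_{m,l}\le\lambda_{m,l}\le s_{m+1}\kappa_{m,l}\). So the measure \(\Lambda_{m,x}=\sum_l\chi_{m,l}(x)\lambda_{m,l}\) is at most \(H_x\). Its mass is \(s_m\to1\), so it converges to \(H_x\). At level \(m=0\), use the single function \(\chi_{0,1}=1\), with \(\lambda_{0,1}=0\) and \(s_0=0\).

Let \(m\ge2\), and suppose that \(\chi_{m-1,l}\chi_{m,l'}\) is not identically zero. Then \(B(x_{m,l'},4r_m)\subset B(x_{m-1,l},4r_{m-1})\), because \(6r_m+2r_{m-1}\le4r_{m-1}\). It follows that
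\[
\lambda_{m-1,l}\le s_m\kappa_{m-1,l}\le s_m\kappa_{m,l'}\le\lambda_{m,l'} .
\]
Hence, for all \(m\ge1\), the identity
\[
\Lambda_{m,x}-\Lambda_{m-1,x}=\sum_{l,l'}\chi_{m-1,l}(x)\chi_{m,l'}(x)\,(\lambda_{m,l'}-\lambda_{m-1,l})
\]
expresses the left-hand side as a mixture of positive measures of mass \(q_m=s_m-s_{m-1}\le2^{1-m}\). This is a decomposition~\eqref{eq:mix}. At level \(m\), both the number of functions in the partition of unity and their Lipschitz constants are at most \(Cr_m^{-C}\).

\emph{Step 2: a finite race.} Consider the race~\eqref{eq:lift} for \(N\) functions \(\varphi_k\) that are \(\ell\)-Lipschitz. The times of the runners with first coordinate \(k\) form independent unit rate Poisson processes \(T_{k,1}<T_{k,2}<\cdots\). Let \(t_-=\min_kT_{k,1}\) and \(t_+=\max_kT_{k,2}\). Every speed is \(\ell/t_-\)-Lipschitz.

At each \(x\), some \(\varphi_k(x)\) is at least \(1/N\), so two speeds are at least \(b=1/(Nt_+)\). We may therefore replace every speed by its maximum with \(b\) without changing any margin. It follows that the margins are \(2\ell Nt_+/t_-\)-Lipschitz. For a given pair of points, at most two terms of~\eqref{eq:zeta} are non-zero at either point. Hence
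\[
\Lip(\zeta)\le\frac{4\ell N}{\alpha}\,\frac{t_+}{t_-}.
\]
Moreover \(\E\log(t_+/t_-)\le2\log N+2\), because \(\E t_+\le2N\) and \(Nt_-\) is standard exponential.

\emph{Step 3: summation.} For the mixed race of Step 1, Step 2 and~\eqref{eq:scales} give
\[
\E\log_+\Lip(\zeta_1)\le C\sum_mq_m\big(1+\log(1/r_m)\big)<\infty .
\]
By the Borel--Cantelli lemma, \(\log_+\Lip(\zeta_i)=o(i)\) a.s. By Lemma~\ref{lem:series} and compactness, \(\sup_xR_{i,x}\) a.s.\ decays exponentially. Now~\eqref{eq:incr} shows that \(G\) is a.s.\ Lipschitz. \qed

\subsubsection{Proof of Theorem~\ref{thm:diff}}\label{app:diff}

Suppose that there is such a process. Then \(\tilde V_x=G_x(A)\), from Lemma~\ref{lem:first}, is non-negative and differentiable on \((0,1)\). Let \(O_n=n\,\Leb\{x:\tilde V_x<1/n\}\). We have \(\E O_n=n(1-(1-1/n)^\alpha)\to\alpha\), so \(\liminf O_n<\infty\) a.s.\ by Fatou's lemma.

If \(\tilde V\) had a zero \(x_0\in(0,1)\), then \(\tilde V_x=o(|x-x_0|)\) near \(x_0\), and \(O_n\to\infty\). Hence a.s.\ \(\tilde V>0\) on \((0,1)\). By Lemma~\ref{lem:first} and connectedness, \(\theta_1\) is a.s.\ constant on \(D\cap(0,1)\). So \(H_x\) is constant on that set, and by continuity on \([0,1]\). This is a contradiction. \qed

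\subsection{Association structure}

\subsubsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Here \(c\) and \(C\) denote positive constants that depend only on \(p\). We drop the subscript \(x\), mark objects at \(y\) with a prime, and write \(\psi=\psi_p\).

\paragraph{The lower bound.} Jensen's inequality gives \(\E\nrm{G-G'}^p\ge\nrm{H-H'}^p\). This settles \(p=1\). Let \(p>1\) and \(q=p/(p-1)\).

\begin{lemma}\label{lem:beta}
Let \(0\le h'<h\le1\), and let \(B\sim\Be(\alpha h,\alpha(1-h))\) and \(B'\sim\Be(\alpha h',\alpha(1-h'))\), with the degenerate cases read as point masses. Under any coupling, \(\mu:=\E|B-B'|^p\ge c\,\psi(h,h')\).
\end{lemma}

\begin{proof}
Put \(\delta=h-h'\) and \(a=\alpha h\), so that \(\psi(h,h')=\min(\delta,\delta^p/a^{p-1})\). If \(a\ge1\), the claim follows from \(\mu\ge\delta^p\). Assume that \(a<1\).

Suppose that \(\alpha\ge1\). From \(\E B^2=h(\alpha h+1)/(\alpha+1)\) we get \(\E(B^2-B'^2)\ge\delta/(2\alpha)\). Also
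\[
\E B^q=\frac{\Gamma(a+q)\Gamma(\alpha)}{\Gamma(a)\Gamma(\alpha+q)}\le Ca\alpha^{-q},
\]
and the same bound holds for \(B'\). H\"older's inequality, applied to \((B-B')(B+B')\), gives \(\delta\le C\mu^{1/p}a^{1/q}\). That is, \(\mu\ge c\,\delta^p/a^{p-1}\).

Suppose that \(\alpha<1\). Let \(f(u)=3u^2-2u^3\), so that \(f'(u)=6u(1-u)\). The moments of the beta law give
\[
\frac{d}{dh}\E f(B)=\frac{6\alpha^2h(1-h)+3\alpha+2}{(\alpha+1)(\alpha+2)}\ge\frac13 .
\]
With \(Y=B(1-B)\) and \(Y'=B'(1-B')\), we claim that
\[
|f(B)-f(B')|\le8|B-B'|\,(Y+Y')+(2|B-B'|)^p .
\]
If \(|B-B'|>1/2\), the last term exceeds one. If \(1/2\) is not between \(B\) and \(B'\), then \(f'\le6\max(Y,Y')\) between them. In the remaining case one of \(Y,Y'\) is at least \(3/16\), while \(f'\le3/2\). This proves the claim. Since \(\E Y^q\le\E Y\le a\), and likewise for \(Y'\), we obtain
\[
\delta/3\le16\,\mu^{1/p}a^{1/q}+2^p\mu .
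\]
One of the two terms on the right is at least \(\delta/6\), which proves the lemma.
\end{proof}

Take increasing finite partitions \(\mathcal A_n\) that generate the Borel sets of \(\Th\), and let \(\nu=H+H'\). The lemma gives
\[
\E\sum_{A\in\mathcal A_n}|G(A)-G'(A)|^p\ge c\sum_{A\in\mathcal A_n}\psi(H(A),H'(A)).
\]
By homogeneity and martingale convergence, the sum on the right tends to \(\int\psi(g,g')\,d\nu\). The sum on the left is at most \(2^p\). It tends to \(\sum_\theta|G(\{\theta\})-G'(\{\theta\})|^p\), because \(G-G'\) is discrete and the partitions separate points. Hence
\begin{equation}\label{eq:lp}
\E\nrm{G-G'}^p\ge\E\sum_\theta|G(\{\theta\})-G'(\{\theta\})|^p\ge c\int\psi(g,g')\,d\nu .
\end{equation}
Together with Jensen's bound, this proves part 1.

\paragraph{The upper bound.} Let \(p\ge1\) and \(b=\min(1,1/\alpha)^{p-1}\). The function \(\psi\) is symmetric. For \(s\le t\), the value \(\psi(s,t)\) is non-decreasing in \(t\) and non-increasing in \(s\), and
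\begin{equation}\label{eq:psi}
\psi(s,t)\le bt,\qquad\psi(s,t)\ge2^{-p}bt\quad\text{if }s\le t/2 .
\end{equation}
Replacing \(s\) or \(t\) by the midpoint \((s+t)/2\) reduces \(\psi(s,t)\) by a factor of at most \(2^p\). Comparing any \(u\ge0\) with this midpoint gives
\begin{equation}\label{eq:tri}
\psi(s,t)\le2^p\big(\psi(s,u)+\psi(u,t)\big).
\end{equation}

\emph{Step 1: the winning times.} Let \(M\) and \(M'\) be the winning times under \(g\) and \(g'\). Both are standard exponential. Let \(M_j\) and \(M'_j\) be the winning times when runner \(j\) is removed. The Mecke equation~\cite[Theorem~4.1]{LP} gives, for measurable \(F\ge0\),
\[
\E\sum_jF(Y_j,T_j,M_j,M'_j)=\int\!\!\int_0^\infty\E F(\theta,t,M,M')\,dt\,\nu(d\theta).
\]
We claim that
\begin{equation}\label{eq:M}
\E\psi(M,M')\le C\int\psi(g,g')\,d\nu .
\end{equation}
By symmetry it suffices to consider the event \(M<M'\). Let \(j\) be the winner under \(g\), and evaluate \(g\) and \(g'\) at \(Y_j\). Then \(M=T_j/g<M_j\) and \(M'=\min(T_j/g',M'_j)\), so \(g'<g\).

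If \(g'\ge g/2\), then \(\psi(M,M')\le\psi(T_j/g,T_j/g')\le2T_jg^{-2}\psi(g,g')\). In the Mecke equation, the inner integral for such a mark is at most
\[
\int_0^\infty e^{-t/g}\,2tg^{-2}\psi(g,g')\,dt=2\psi(g,g').
\]
If \(g'<g/2\), then \(\psi(M,M')\le bM_j'\) by~\eqref{eq:psi}, and the inner integral is at most
\[
b\int_0^\infty\E\big[M'\,\mathbf 1\{M>t/g\}\big]\,dt=bg\,\E[MM']\le2bg\le2^{p+1}\psi(g,g').
\]
This proves~\eqref{eq:M}.

\emph{Step 2: one stick.} Put \(k(u,t)=(1-(t/u)^{1/\alpha})_+\), with \(k(0,t)=0\). The coefficient of runner \(j\) in~\eqref{eq:zeta} is \(v_j=k(g(Y_j)M_j,T_j)\). We claim that
\begin{equation}\label{eq:k}
\int_0^\infty|k(u,t)-k(u',t)|^p\,dt\le\frac{C}{1+\alpha}\,\psi(u,u').
\end{equation}
Let \(u'<u\). The difference \(k(u,\cdot)-k(u',\cdot)\) is non-negative and has integral \((u-u')/(1+\alpha)\). Its maximum, attained at \(t=u'\), is \(1-(u'/u)^{1/\alpha}\). If \(u'\ge u/2\), this maximum is at most \(\min\{1,2(u-u')/(\alpha u)\}\), and~\eqref{eq:k} follows. If \(u'<u/2\), the integral in~\eqref{eq:k} is at most
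\[
\int_0^\infty k(u,t)^p\,dt=u\,\E V^p\le u\min\Big\{\frac1{1+\alpha},\frac{\Gamma(p+1)}{\alpha^p}\Big\}\le\frac{Cbu}{1+\alpha},
\]
where \(V\sim\Be(1,\alpha)\). Then~\eqref{eq:psi} completes the proof of~\eqref{eq:k}.

Let \(Z=\nrm{\zeta-\zeta'}\). At most two of the differences \(v_j-v'_j\) are non-zero, so \(Z^p\le2^{p-1}\sum_j|v_j-v_j'|^p\). The Mecke equation, \eqref{eq:k} and~\eqref{eq:tri} give
\[
(1+\alpha)\E Z^p\le C\int\E\psi(gM,g'M')\,d\nu\le C\int\E\big[M\psi(g,g')+g'\psi(M,M')\big]\,d\nu .
\]
Now use~\eqref{eq:M}. Applying the result with exponent \(p\) and with exponent \(1\), we obtain
\begin{equation}\label{eq:Z}
(1+\alpha)\E Z^p\le C\int\psi(g,g')\,d\nu,\qquad(1+\alpha)\E Z\le C\nrm{H-H'} .
\end{equation}

\emph{Step 3: all sticks.} By~\eqref{eq:incr}, \(\nrm{G-G'}\le2W\), where \(W=\sum_iR_{i-1}Z_i\). Since \(Z_i\le2\) and \(\E(1-V_1)^p=\alpha/(\alpha+p)<1\), Minkowski's inequality gives \(\E W^p<\infty\). We have \(W=Z_1+(1-V_1)W^+\), where \(W^+\) has the law of \(W\) and is independent of \((Z_1,V_1)\). The inequality \((s+t)^p\le t^p+C(s^p+st^{p-1})\) yields
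\[
\frac{p}{\alpha+p}\,\E W^p\le C\big(\E Z^p+\E Z\,(\E W^p)^{1-1/p}\big).
\]
Hence \(\E W^p\le C\big((1+\alpha)\E Z^p+((1+\alpha)\E Z)^p\big)\). By~\eqref{eq:Z}, this is at most \(C\Delta_p(H,H')\). \qed

\subsubsection{Proofs of Corollary~\ref{cor:assoc} and Proposition~\ref{prop:two}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:assoc}]
Up to factors that depend on \(\alpha\) and \(p\), the three quantities
\[
\psi_p(s,t),\qquad\frac{|s-t|^p}{\max(s,t)^{p-1}},\qquad|s^{1/p}-t^{1/p}|^p
\]
agree. By H\"older's inequality, \(\nrm{H-H'}^p\le2^{p-1}\int|g-g'|^p\max(g,g')^{1-p}\,d\nu\). So \(\Delta_p\) is comparable to \(h_p^p\), and part 1 follows from Theorem~\ref{thm:opt}.

For non-atomic base measures, \(\E\sum_\theta G_x(\{\theta\})^2=1/(1+\alpha)\). Therefore
\[
1-\rho(x,y)=\frac{1+\alpha}2\,\E\sum_\theta\big(G_x(\{\theta\})-G_y(\{\theta\})\big)^2 .
\]
The lower bound in part 2 follows from~\eqref{eq:lp} and \((1+\alpha)\psi_2(s,t)\ge(\sqrt s-\sqrt t)^2\). The upper bound follows by bounding the sum by \(\nrm{G_x-G_y}^2\) and applying Theorem~\ref{thm:opt}.

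For part 3, note that \(\PP(\theta_{1,x}\ne\theta_{1,y})\ge\frac12\nrm{H_x-H_y}\). By~\eqref{eq:distinct} and independence,
\[
\rho(x,y)=(1+\alpha)\,\PP(\theta_{1,x}=\theta_{1,y})\sum_i\E[\pi_{i,x}\pi_{i,y}]\le\PP(\theta_{1,x}=\theta_{1,y}),
\]
and \(\E\nrm{G_x-G_y}^p\ge\E V_{1,x}^p\cdot\PP(\theta_{1,x}\ne\theta_{1,y})\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let \(H_i\) be uniform on \(\{1,\dots,n\}\setminus\{i\}\), for \(i\le n\), and suppose that the bound holds with constant \(C\). Write \(a_{ij}=G_i(\{j\})\) and \(d_{ij}=\frac12\nrm{G_i-G_j}\). Then \(\E\sum_{i\ne j}d_{ij}\le Cn\). Since \(a_{ii}=0\), we have \(d_{ij}\ge\max(a_{ij},a_{ji})\). Hence
\[
Cn\ge2n-\E\sum_{i\ne j}\min(a_{ij},a_{ji}).
\]
Fix \(\eps\in(0,1)\). A size-biased weight of \(G_i\) has law \(\Be(1+\frac{\alpha}{n-1},\alpha-\frac{\alpha}{n-1})\), which is stochastically larger than \(\Be(1,\alpha)\). So the pairs with minimum at most \(\eps\) contribute at most \(2n(1-(1-\eps)^\alpha)\) to the expectation.

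Let \(i_0\) minimize \(\sum_jd_{ij}\), and let \(K\) be the minimum, so that \(\E K\le C\). The set
\[
F=\{j:d_{i_0j}>\eps/2\text{ or }a_{i_0j}>\eps/2\}
\]
has at most \(2(K+1)/\eps\) elements. If \(a_{ij}>\eps\), then \(i\in F\) or \(j\in F\). The rows of \((a_{ij})\) sum to one, so the remaining pairs contribute at most \(2|F|\). Thus
\[
C\ge2(1-\eps)^\alpha-\frac{4(C+1)}{n\eps}.
\]
If \(C<2\), this fails for small \(\eps\) and large \(n\).
\end{proof}

\end{document}
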